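\documentclass{svjour3}
\usepackage{amsmath,amsfonts,booktabs}
\usepackage[framemethod=tikz]{mdframed}
\smartqed
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dec}{\mathcal{C}}
\newcommand{\FA}{{\tt ZORO-FA}}

\begin{document}
\title{Sharp Worst-Case Complexity of ZORO-FA for Functions with Compressible Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many function evaluations the adaptive zeroth-order method \FA\ of Grapiglia and McKenzie needs to reach an $\epsilon$-approximate stationary point. The objective has $n$ variables, initial gap $\Delta$, and an $L$-Lipschitz, $p$-compressible gradient. In units of $L\Delta\epsilon^{-2}$, the worst case is $\Theta(s^2\ln n)$ for $p<1$ close to $1$, where $s$ is the effective sparsity level. It is $\Theta(\ln^5n)$ for $p=1$ and $\Theta(n^{4-4/p}/\ln n)$ for $1<p\le2$, where $p=2$ imposes no compressibility. These bounds hold with high probability in exact arithmetic. They assume large $n$, fixed method parameters $b\ge1400$ and $s_0\ge2$, a constant $L$ that is a fixed large multiple of its initial estimate $\sigma_0$, and $\sigma_0\Delta\epsilon^{-2}\ge3n^{40}$. Thus both known bounds for the method can be improved by one logarithmic factor and no further. The lower bound is attained by a single function, chosen before the random directions are drawn. We also give two simple variants of the method that avoid it.
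\keywords{derivative-free optimization \and zeroth-order optimization \and worst-case complexity \and lower bounds \and compressible gradients}
\end{abstract}

\section{Introduction}

We consider the search for a point with $\|\nabla f(x)\|\le\epsilon$ when only values of the smooth, possibly nonconvex function $f:\R^n\to\R$ are available. Finite differences solve this problem with $\mathcal O(n\epsilon^{-2})$ evaluations \cite{G24}, which is optimal in high dimension \cite{PTJ,XY}. When the gradients are nearly sparse, compressed sensing reduces the cost of an iteration to a logarithmic \cite{ZORO} or doubly logarithmic \cite{QT} function of $n$.

Our subject is the method \FA\ of Grapiglia and McKenzie \cite{GM}, which needs neither the sparsity level nor the Lipschitz constant. It draws its random directions once. At each iterate it doubles its guesses for both constants together, starting from $s_0$ and $\sigma_0$, until a trial step gives sufficient decrease. Corollary~2 of \cite{GM} bounds its cost by $\mathcal O(n^2\epsilon^{-2})$. For $p$-compressible gradients with $p<1$, Corollary~3 there gives
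\begin{equation}\label{eq:GM}
\mathcal O\Big(\frac{s}{s_0}\log\Big(\frac{s}{s_0}\Big)\,s\ln(n)\,\epsilon^{-2}\Big),
\end{equation}
where the effective sparsity level $s$ is of order $(1-p)^{-2}$ as $p\uparrow1$. This becomes $\mathcal O(s\ln(n)\epsilon^{-2})$ if $s_0$ is comparable to $s$.

One could hope for much more. For every $p<2$, any one $p$-compressible vector is well approximated from $\mathcal O(\ln n)$ random measurements, and the objective is fixed before the directions are drawn. We show that \FA\ gains nothing from this in the worst case. Table~\ref{tab} gives its complexity. The squares $s^2$ and $n^2$ are really attained, the dependence on $n$ is polynomial as soon as $p>1$, and for $p>4/3$ the method can be slower than plain finite differences.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & \FA & Separate searches & Fresh directions\\
 & (Corollary~\ref{cor}) & (Theorem~\ref{thm:sep}) & (Theorem~\ref{thm:fresh})\\
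\midrule
$p_0\le p<1$ & $\Theta(s^2\ln n)$ & $\mathcal O(s\ln n)$ & $\mathcal O(\ln n)$\\
$p=1$ & $\Theta(\ln^5n)$ & $\mathcal O(\ln^3n)$ & $\mathcal O(\ln n)$\\
$1<p<2$ & $\Theta(n^{4-4/p}/\ln n)$ & $\mathcal O(n^{2-2/p})$ & $\mathcal O(\ln n)$\\
$p=2$ & $\Theta(n^2/\ln n)$ & $\mathcal O(n)$ & --\\
\bottomrule
\end{tabular}
\caption{Evaluations in units of $L\Delta\epsilon^{-2}$, under the conditions of Corollary~\ref{cor}: large $n$, fixed $b\ge1400$ and $s_0\ge2$, a fixed large ratio $L/\sigma_0$, and $\sigma_0\Delta\epsilon^{-2}\ge3n^{40}$. The last column is in expectation and the others hold with high probability. Constants in the first row do not depend on $p$.}\label{tab}
\end{table}

The construction rests on three observations. First, after a tiny generic perturbation of the objective, an accepted step determines all the directions used to compute it. Second, the sufficient decrease test can send arbitrarily close iterates along different routes, so the objective can move each run to a place that depends on its directions. Third, at that place a small tail added to the gradient hides its dominant entry from those directions. The method then uses twice as many directions, and the argument repeats.

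The gap between recovering one vector and recovering all vectors with the same matrix is classical, as is the exponent $2-2/p$ \cite{CDD}. Hardt and Woodruff \cite{HW} showed that an interactive adversary can learn and defeat a reused linear sketch; see \cite{CS} for recent bounds. The idea of hiding a dominant entry behind a learned tail appears in \cite{CL}. Those adversaries remember earlier answers and choose their inputs freely. Here the inputs must be gradients of one smooth function, compressible everywhere, at points chosen by the method. A function chosen \emph{after} the random draw can defeat a method through deterministic lower bounds \cite{PTJ}, whereas ours is chosen before. We borrow the idea of storing random data in the iterates from \cite{AKL,SSK}, and that of building a slow example along the iterates from \cite{CGT}.\\

\noindent\textbf{Contents.} Section~2 collects facts about the gradient approximation and constructs the tails that defeat it. Section~3 proves matching upper and lower bounds for \FA. Section~4 analyzes the two variants.

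\section{Auxiliary Results}

Let $\|\cdot\|$ be the Euclidean norm, $|v|_{(k)}$ the $k$-th largest modulus of an entry of $v$, and $v_K$ the restriction of $v$ to the index set $K$, extended by zero when needed. Given $x_0\in\R^n$ and $p\in[1/2,2]$, we use the following assumptions:
\begin{itemize}
\item[\textbf{A1}] $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|$ for all $x,x'$.
\item[\textbf{A2}] $f(x_0)-\inf f\le\Delta$.
\item[\textbf{A3}] $|\nabla f(x)|_{(k)}\le k^{-1/p}\|\nabla f(x)\|$ for all $x$ and $k=1,\dots,n$.
\end{itemize}
In \cite{GM}, A3 is used with $p<1$. For $p=2$ it always holds. Define
\begin{equation}\label{eq:M}
M=\begin{cases}(1-p)^{-2}\ln n,&p<1,\\ \ln^3n,&p=1,\\ n^{2-2/p},&p>1.\end{cases}
\end{equation}
We fix the method's parameters $\theta\in(0,1/2)$, $b\ge1400$ and $s_0\in\{2,3,\dots\}$. (The probabilistic analysis in \cite{GM} requires $b>1347$.) All statements are for $n$ above a threshold depending on $\theta,b,s_0,p$ and, where it appears, a bound $A$ on $L/\sigma_0$. ``With high probability'' means with probability tending to one as $n\to\infty$, uniformly in the other data. Arithmetic is exact.

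The \emph{seed} is a sequence $\omega=(z_1,\dots,z_n)$ of independent uniform vectors in $\{\pm1\}^n$. For each \emph{level} $j\ge0$ put $s_j=2^js_0$ and $m_j=\lceil bs_j\ln n\rceil$, so that $2m_j-1\le m_{j+1}\le2m_j$. If $m_j<n$, put
\[
Z^{(j)}=m_j^{-1/2}[z_1\ \dots\ z_{m_j}]^T,\qquad R_j=\{z_1,\dots,z_{m_j}\}.
\]

\begin{lemma}\label{lem:prob}
Let $W$ be a $k\times l$ matrix of independent uniform signs.
\begin{itemize}
\item[(a)] (Achlioptas \cite{Ach}.) For a unit vector $v$ and $a\in(0,1)$, the probability that $|\|Wv\|^2/k-1|>a$ is at most $2\exp(-k(a^2/4-a^3/6))$.
\item[(b)] (Theorem 4.6.1 in \cite{Ver}.) For $a\ge0$, with probability at least $1-2e^{-a^2}$, all unit vectors $v$ satisfy $|\|Wv\|-\sqrt k|\le C(\sqrt l+a)$, where $C$ is absolute.
\end{itemize}
\end{lemma}

Let $Z_S$ consist of the columns of $Z=Z^{(j)}$ indexed by $S$, and let $G_S=Z_S^TZ_S$. We say that $Z^{(j)}$ has the \emph{restricted isometry property} (RIP) if $\|G_S-I\|\le\delta:=0.22664$ whenever $|S|\le4s_j$. In that case
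\begin{equation}\label{eq:rip}
\|G_S^{-1}-I\|\le0.294,\qquad\|Z_S^\dagger\|\le1.14 .
\end{equation}
Applying Lemma~\ref{lem:prob}(a) with $a=\delta/2$ to a $1/4$-net of the unit sphere of each coordinate subspace gives
\begin{equation}\label{eq:ripprob}
\mathbb P(Z^{(j)}\text{ fails the RIP})\le2(9n)^{4s_j}e^{-0.00296\,m_j}\le2e^{-m_j/10^4}.
\end{equation}

\subsection{Gradient Approximation}

Let $\Dec_j(y)$ be the output of $\ell=\lceil\log_2(4/\theta)\rceil\ge4$ iterations of CoSaMP \cite{NT} with $Z=Z^{(j)}$, started at $v=0$. An iteration forms the union $S$ of the support of $v$ with the indices of the $2s_j$ largest entries of $Z^T(y-Zv)$. It computes $w=Z_S^\dagger y$ and sets $v=w_K$, where $K\subset S$ indexes the $s_j$ largest entries of $w$. Entries are compared by modulus, and ties are broken by index.

Clearly $\Dec_j(\lambda y)=\lambda\Dec_j(y)$, and permuting the rows of $Z$ and $y$ together does not change the output. Under the RIP,
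\begin{equation}\label{eq:norm}
\|\Dec_j(y)\|\le1.14\|y\|.
\end{equation}

\begin{lemma}\label{lem:dec}
Suppose that $Z^{(j)}$ has the RIP, and let $\lambda>0$.
\begin{itemize}
\item[(a)] If $\|e\|\le\lambda/4$, then $\|\Dec_j(\lambda Z^{(j)}e_1+e)-\lambda e_1\|\le1.14\|e\|$.
\item[(b)] If $g=\lambda e_1+\gamma e_k$ with $|\gamma|\le\lambda/4$, then $\Dec_j(Z^{(j)}g)=g$.
\item[(c)] Suppose also that $j\ge16$ and $Z^{(j+1)}$ has the RIP. Let $u^{(j)}$ be the first column of $Z^{(j+1)}$ with its first $m_j$ entries set to zero. If $\|y-\lambda u^{(j)}\|\le0.04\lambda$, then $g=\Dec_{j+1}(y)$ satisfies $g_1\ge\lambda/3$ and $\|g\|\le\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
We may take $\lambda=1$. All columns have unit norm.

(a) The first entry of $Z^Ty$ is at least $3/4$, and the others have modulus at most $\delta+1/4$. So $1\in S$ initially. Whenever $1\in S$, we have $\|w-e_1\|\le1.14\|e\|<1/2$. Then $1\in K$, pruning does not increase the distance to $e_1$, and $1$ belongs to the next set $S$.

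(b) By (a) we may assume $k\ne1$ and $\gamma\ne0$, and $1\in S$ throughout. Once $k\in S$ we have $w=g$, and this persists because $s_j\ge2$. Suppose that $k\notin S$ in the first iteration. Then $w-e_1=\gamma G_S^{-1}Z_S^TZe_k$ has norm at most $0.294|\gamma|$. Hence $g-v=\gamma e_k+a$, where $a$ is supported on $K$ and $\|a\|\le0.294|\gamma|$. By the RIP, $Z^TZ(g-v)$ differs from $g-v$ in each entry by at most $\delta\|g-v\|\le0.24|\gamma|$. Its largest entry is therefore the $k$-th, and $k\in S$ in the second iteration.

(c) Write $Z=Z^{(j+1)}$, $u=u^{(j)}$ and $\alpha=m_j/m_{j+1}\in[0.5,0.501]$. Let $G$ and $G'$ be the Gram matrices of the columns of $Z$ and $Z^{(j)}$. Then $Z^Tu=(G-\alpha G')e_1$. The first entry of $Z^Ty$ is at least $0.459$, and the others have modulus at most $(1+\alpha)\delta+0.04<0.39$. So $1\in S$ initially. For any $S\ni1$ with $|S|\le6s_j$,
\[
Z_S^Tu=(1-\alpha)G_Se_1+a,\qquad a=\alpha[(G-G')e_1]_S .
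\]
Here $a_1=0$. Splitting $S\setminus\{1\}$ in two halves to apply the RIP of $Z^{(j)}$, we get $\|a\|\le\alpha(1+\sqrt2)\delta\le0.275$. By (\ref{eq:rip}),
\[
w_1\ge0.499-0.294\cdot0.275-1.14\cdot0.04>1/3,\qquad\|w\|\le1.14(0.71+0.04)<1.
\]
Fewer than nine entries of $w$ have modulus at least $1/3$. Hence $1\in K$, and the argument repeats.\qed
\end{proof}

\subsection{Sufficient Decrease Condition}

The \emph{trial} $(j,\sigma)$ at a point $x$ computes a vector $g$ as follows. If $m_j<n$, then $g=\Dec_j(y)$, where
\[
y_i=\frac{f(x+hz_i)-f(x)}{h\sqrt{m_j}}\quad(i\le m_j),\qquad h=\frac{\theta\epsilon}{11n\sigma}.
\]
Otherwise $g$ is the forward-difference gradient with step $h=2\theta\epsilon/(\sigma\sqrt n)$. The trial \emph{succeeds} if
\[
f(x)-f(x-g/\sigma)\ge\epsilon^2/(2\sigma).
\]
It uses at most $\min\{m_j,n\}+2$ evaluations. Put $L_*=(1+\theta)^2L/(1-2\theta)$. The next lemma restates the argument of \cite[Section 2]{GM}.

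\begin{lemma}\label{lem:succ}
Suppose that A1 holds, $\|\nabla f(x)\|>\epsilon$ and $\sigma\ge L_*$. Let $v$ be $\nabla f(x)$ with its $s_j$ largest entries set to zero. The trial $(j,\sigma)$ succeeds if $m_j\ge n$, or if $Z^{(j)}$ has the RIP and
\begin{equation}\label{eq:tail}
\|v\|+11\|Z^{(j)}v\|\le\theta\|\nabla f(x)\|/4 .
\end{equation}
\end{lemma}

\begin{proof}
Under the RIP, $\|\Dec_j(y)-w\|\le2^{-\ell}\|w\|+11\|y-Z^{(j)}w\|$ for every $s_j$-sparse $w$; see \cite[Theorem 5 and Remark 3]{Fou}. Take $w=\nabla f(x)-v$. By A1, $\|y-Z^{(j)}\nabla f(x)\|\le Lnh/2\le\theta\epsilon/22$. With (\ref{eq:tail}) this gives $\|g-\nabla f(x)\|\le\theta\|\nabla f(x)\|$. For forward differences the same bound follows from $L\sqrt n\,h/2\le\theta\epsilon$. By A1, the decrease is then at least
\[
\frac1\sigma\Big(1-\theta-\frac{L(1+\theta)^2}{2\sigma}\Big)\|\nabla f(x)\|^2\ge\frac{\epsilon^2}{2\sigma}.
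\]
\qed
\end{proof}

\begin{lemma}\label{lem:unif}
There is a constant $C_1$, depending on $\theta$ and $b$, and on $p$ only if $p>1$, with the following property. For any given level with $C_1M\le m_j<n$, with high probability (\ref{eq:tail}) holds for all gradients allowed by A3.
\end{lemma}

\begin{proof}
For $p=2$ take $C_1=1$. Let $p<2$ and $\|\nabla f(x)\|=1$. Split $v$ into blocks of entries with ranks in $(k,2k]$, where $k=s_j,2s_j,\dots$ and $k<n$. Such a block has norm at most $k^{1/2-1/p}$. Use Lemma~\ref{lem:prob}(b) with $a^2=2k\ln(en/k)$ and a union bound over all sets of $k$ columns. Except with probability $2/n$ for each $k$, we obtain
\[
\|v\|+11\|Z^{(j)}v\|\le C\sum_kk^{1/2-1/p}+\frac C{\sqrt{m_j}}\sum_kk^{1-1/p}\sqrt{\ln(en/k)} .
\]
The first sum tends to zero as $s_j\to\infty$, uniformly for $p\le1$. The second is $\mathcal O(\sqrt{\ln n}/(1-p))$ for $p<1$, $\mathcal O(\ln^{3/2}n)$ for $p=1$, and $\mathcal O(n^{1-1/p})$ for $p>1$. In each case it is $\mathcal O(\sqrt M)$. Since $M\ge\ln n$, a large $C_1$ makes both $s_j$ and $m_j/M$ large.\qed
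\end{proof}

\subsection{Masking the Dominant Entry}

We now show that a compressible tail can hide the dominant entry from a number of directions of order $M$. Let $c_0>0$ be a small absolute constant, let $J$ be the largest level with $m_J\le c_0M$, and let $\zeta=2^{-J-7}$. Note that $2^J\le n/(2800\ln n)$, so $\zeta\ge1/n$. Define the finite set
\[
\mathcal T=\{t\in n^{-3}\mathbb Z^n:\ t_1=0,\ \|t\|\le0.01,\ |t|_{(k)}\le0.01k^{-1/p}\text{ for all }k\}.
\]
We call $t\in\mathcal T$ a \emph{full mask} for level $j$ if
\[
\sum_{i\le m_j}\ip{z_i}{e_1+t}^2\le\zeta^2m_0,
\]
and a \emph{partial mask} for level $j$ if
\[
\sum_{i\le m_0}\ip{z_i}t^2+\sum_{m_0<i\le m_j}\ip{z_i}{e_1+t}^2\le\zeta^2m_0 .
\]
A partial mask leaves $e_1$ visible to the directions of level $0$.

\begin{lemma}\label{lem:mask}
There is an absolute $p_1<1$ such that, for $p\in[p_1,2]$, masks of both kinds exist for all $1\le j<J$ with high probability.
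\end{lemma}

\begin{proof}
Let $I$ be $\{1,\dots,m_j\}$ or $\{m_0+1,\dots,m_j\}$. Changing signs of rows, assume that every $z_i$ has first entry $1$. We need $\ip{z_i}t\approx-\mathbf 1_I(i)$ for $i\le m_j$. We may ignore the lattice condition if the sum of squared errors is at most $\zeta^2m_0/4$. Indeed, rounding toward zero preserves the other conditions and changes each inner product by at most $n^{-2}$.

Let $p>1$, so that $m_J\le c_0n$. By Lemma~\ref{lem:prob}(b), with high probability the sign matrix with rows $z_1,\dots,z_{m_J}$, without its first column, has all $m_J$ singular values at least $\sqrt n/2$. The exact solution of least norm then satisfies $\|t\|\le2\sqrt{m_j/n}\le0.01n^{1/2-1/p}$. Hence $|t|_{(k)}\le\|t\|/\sqrt k\le0.01k^{-1/p}$.

Let $p\le1$. Put $\Lambda=p/(1-p)$ if $p<1$, and $\Lambda=(\ln n)/10$ if $p=1$. Then $1/p\le1+1/\Lambda$, $M\le100\Lambda^2\ln n$ and $2^J\le\Lambda^2$. We may assume that $\Lambda$ exceeds a large absolute constant. With $Q=\lceil e^\Lambda\rceil$, comparison with an integral gives
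\[
\sum_{Q<l\le Q^2}l^{-1/p}\ge\Lambda\big((Q+1)^{-1/\Lambda}-(Q^2+1)^{-1/\Lambda}\big)\ge\Lambda/5 .
\]
Let $\mu=|I|\ge\ln n$. Choose an integer $a$ with the parity of $\mu$ between $\frac14\sqrt{\mu\ln n}$ and $\frac12\sqrt{\mu\ln n}$. Then $\mu/a\le40\sqrt{c_0}\,\Lambda\le\Lambda/500$. So there are weights $0\le w_l\le0.01l^{-1/p}$, for $Q<l\le Q^2$, with sum $\mu/a$. They satisfy $\sum w_l^2\le10^{-4}e^{-\Lambda}$.

Call a column \emph{suitable} if its entries in $I$ sum to $-a$. The entropy lower bound for binomial coefficients shows that this has probability at least $e^{-a^2/\mu}/(\mu+1)\ge n^{-1/3}$. Divide columns $2,\dots,n$ into $\lfloor n^{1/4}\rfloor$ groups of at least $n^{2/3}$ columns. Since $Q^2\le4n^{1/5}$, a group contains $Q^2$ suitable columns with probability at least $1/2$. In that case, define $t$ by placing the weights on its first suitable columns.

Condition on which columns are suitable. They remain independent, and the entries of a suitable column have mean $-a/\mu$ on $I$ and $0$ elsewhere. Thus $\ip{z_i}t$ has mean $-\mathbf 1_I(i)$ and variance at most $e^{-\Lambda}$. By Markov's inequality, with probability at least $1/2$ the sum of squared errors is at most $2^Jm_0e^{-\Lambda}$. This is at most $\zeta^2m_0/4$, because $2^{3J+16}\le2^{16}\Lambda^6\le e^\Lambda$. So the groups succeed independently with probability at least $1/4$ each. A union bound over $j$ and $I$ completes the proof.\qed
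\end{proof}

From now on, \emph{the} full or partial mask is the lexicographically first one. Let $\Omega$ be the finite set of seeds such that:
\begin{itemize}
\item[\textbf{G1}] $Z^{(0)},\dots,Z^{(J)}$ have the RIP.
\item[\textbf{G2}] The $z_i$ are distinct, and each coordinate takes both signs on $R_0$.
\item[\textbf{G3}] For $1\le j<J$, both masks exist and satisfy $\sum_{m_j<i\le m_{j+1}}\ip{z_i}t^2\le10^{-4}m_{j+1}$.
\end{itemize}
For $p\ge p_1$, the seed lies in $\Omega$ with high probability. For G1 use (\ref{eq:ripprob}). G2 fails with probability at most $n^22^{-n}+2n2^{-m_0}$. In G3 the mask is independent of the rows in the sum, whose mean is at most half the stated bound. Chebyshev's inequality gives failure probability at most $4/m_{j+1}$, and these probabilities sum to $\mathcal O(1/m_0)$.

On $\Omega$, the masks for level $j$ depend only on the sets $R_0$ and $R_j$. For $16\le j<J$, both satisfy
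\begin{equation}\label{eq:half}
\|Z^{(j+1)}(e_1+t)-u^{(j)}\|\le(1+\zeta)\sqrt{m_0/m_{j+1}}+0.01\le0.02 .
\end{equation}

\section{The Method and its Complexity}

In our notation, Algorithm~1 of \cite{GM} reads as follows.

\begin{mdframed}
\noindent\textbf{Algorithm 1.} \FA.\\[0.1cm]
\textbf{Step 0.} Given $x_0$, $\epsilon\in(0,1)$ and $\sigma_0>0$, draw the seed and set $k:=0$.\\[0.1cm]
\textbf{Step 1.} For $j=0,1,\dots$, perform the trial $(j,2^j\sigma_0)$ at $x_k$ until one succeeds.\\[0.1cm]
\textbf{Step 2.} With the successful $j$ and $g$, set $x_{k+1}=x_k-g/(2^j\sigma_0)$. Increase $k$ and return to Step 1.
\end{mdframed}

We write $FE$ for the number of evaluations made until an iterate with $\|\nabla f(x_k)\|\le\epsilon$ is first produced.

\subsection{Upper Bound}

\begin{theorem}\label{thm:up}
Let $p\in[1/2,2]$ and $L\le A\sigma_0$. With high probability, for all $f$ satisfying A1--A3, Algorithm~1 has
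\[
FE\le C\,\frac{M^2}{\ln n}\,\sigma_0\Delta\epsilon^{-2}.
\]
The constant $C$ depends on $\theta,b,s_0,A$, and on $p$ only if $p>1$.
\end{theorem}

\begin{proof}
Let $j^*$ be the first level with $m_j\ge C_1M$ and $2^j\sigma_0\ge L_*$. Then $2^{j^*}=\mathcal O(M/\ln n)$. By (\ref{eq:ripprob}) and Lemmas~\ref{lem:succ} and~\ref{lem:unif}, every iteration with $\|\nabla f(x_k)\|>\epsilon$ ends at a level $j\le j^*$. It costs at most $\sum_{j\le j^*}(m_j+2)=\mathcal O(M)$ evaluations. By A2 there are at most $2^{j^*+1}\sigma_0\Delta\epsilon^{-2}$ such iterations.\qed
\end{proof}

\subsection{Recording and Steering}

We seek the hard function in the form
\begin{equation}\label{eq:scale}
f(x)=-\frac{\epsilon^2}{\sigma_0}\,U\Big(\frac{\sigma_0(x-x_0)}\epsilon\Big).
\end{equation}
In the variables of $U$, the method starts at $0$ and ascends. At level $j$ it evaluates $U$ at the \emph{sample points} $x+h_jz_i$, where $h_j=\theta2^{-j}/(11n)$, and proposes the step
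\[
d^{(j)}(x)=2^{-j}\Dec_j(y),\qquad y_i=\frac{U(x+h_jz_i)-U(x)}{h_j\sqrt{m_j}} .
\]
The trial succeeds if its \emph{gain} $U(x+d^{(j)}(x))-U(x)$ is at least $2^{-j-1}$. If $U$ is affine within distance $n^{-1/2}$ of $x$, then $y=Z^{(j)}\nabla U(x)$.

We follow all seeds in $\Omega$ at once. A \emph{position} is a map $X:\Omega\to\R^n$. It \emph{determines} another function of the seed if that function is constant on each level set of $X$.

\begin{lemma}[Recording]\label{lem:rec}
Let $j\le J$ and let $X,V$ be positions. Suppose that no value of $X$ lies in $P=\{X(\omega)+h_jz_i:\omega\in\Omega,\ i\le m_j\}$. Then we can add to $U$ a smooth function, arbitrarily small in $C^2$ and supported arbitrarily near $P$, after which $X+d^{(j)}(X)+V$ determines $X$ and $R_j$.
\end{lemma}

\begin{proof}
For $q\in P$ choose a smooth bump $\phi_q$ that equals $1$ at $q$ and vanishes at the other points of $P$ and at the values of $X$. Add $\sum_q\xi_q\phi_q$ to $U$. For each $\omega$, and each $K\subset S$ with $|K|=s_j$ and $|S|\le3s_j$, the vector
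\[
\Phi_{\omega,S,K}(\xi)=X(\omega)+V(\omega)+2^{-j}[Z_S^\dagger y]_K
\]
is affine in $\xi$. The coefficient of $\xi_q$ is zero unless $q$ is a sample point of $\omega$. For $q=X(\omega)+h_jz_i$ it is a positive multiple of $[G_S^{-1}(z_i)_S]_K$. This vector is nonzero: by (\ref{eq:rip}) it lies within $0.294\sqrt{3s_j}<\sqrt{s_j}$ of $(z_i)_K$, which has norm $\sqrt{s_j}$.

Consequently, two such maps are different whenever their seeds have different sets of sample points. They then agree at most on a proper affine subspace. Choose a small $\xi$ outside these finitely many subspaces. The actual vector $X+d^{(j)}(X)+V$ is one of the $\Phi_{\omega,S,K}(\xi)$, so it determines the set of sample points. By G2, the center of the bounding box of that set is $X(\omega)$, and this also recovers $R_j$.\qed
\end{proof}

Let $r=2^{-12}$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-r,r]$ and vanishes outside $(-2r,2r)$. Fix a smooth $\tau:\R\to[-2,2]$ with $0\le\tau'\le1$ that is the identity on $[-1,1]$, and put $\tau_a(u)=a\tau(u/a)$. Choose absolute constants $\rho\in(0,r/4]$ and $j_1\ge16$ with
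\[
5\rho\|\chi'\|_\infty\le0.1,\qquad2^{-j_1}\le\rho/8 .
\]
Since $2^{J+1}m_0>c_0M$, there is $p_0=p_0(b,s_0)\in[p_1,1)$ such that $J>j_1$ for $p\ge p_0$. In the rest of this section we assume $p\ge p_0$ and let
\[
N\ge n^{40},\qquad B=N^{1/3},\qquad\eta=1/(n^3B).
\]

A \emph{stage} is a smooth function on the slab $-1\le x_1\le9$ that equals $2x_1$ near both boundary hyperplanes. We set $U=2x_1$ for $x_1\le-1$ and place stages one after another. Each is translated by $10e_1$ and raised by $20$ relative to the previous one. Positions are written in the coordinates of the current stage. A stage \emph{takes $X$ to $X'$} if, for every $\omega\in\Omega$, the method started at $X(\omega)$ reaches $X'(\omega)+10e_1$.

In every stage below, the only evaluation outside the slab occurs in a final level-$0$ trial. That trial goes from a point with $U\le3$ to a point with $|x_1-10|\le r$. Whatever comes next will have $U\ge19$ there, so the trial succeeds. The stages can therefore be defined in succession.

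Each stage is a perturbation of a profile $\psi(x_1)$. We say that $\psi$ has a \emph{platform} $(c,v,\lambda)$ of a given radius if $\psi(u)=v+\lambda(u-c)$ within that distance of $c$. Fix three smooth profiles, each equal to $2u$ for $u\le0$ and for $u\ge8$:
\begin{itemize}
\item $\psi_1$ has platforms $(0,0,2)$ and $(c,1,10-c)$ of radius $c/8$, where $c=2^{1-j_1}$, and it vanishes on $[3c/2,3]$.
\item $\psi_2$ has platforms $(0,0,2)$, $(1,1,9)$, $(2,\frac12,2)$ and $(4,2,6)$ of radius $2r$.
\item $\psi_3$ has platforms $(0,0,2)$ and $(2,\frac12,8)$ of radius $2r$. On $(-\infty,1]$ it satisfies $0\le\psi_3'\le2$ and $\psi_3\le6r$.
\end{itemize}

\begin{lemma}\label{lem:open}
One stage takes the position $0$ to a position $X'$ that determines $R_0$ and $R_{j_1}$ and satisfies $\|X'\|\le r/2$.
\end{lemma}

\begin{proof}
Start from $\psi_1(x_1)$ and apply Lemma~\ref{lem:rec} at level $j_1$ with $X=V=0$. By Lemma~\ref{lem:dec}(a), $d^{(j)}(0)$ is arbitrarily close to $2^{1-j}e_1$ for $j\le j_1$. The gain is $0$ for $j<j_1$ and close to $1$ for $j=j_1$. So the next iterate is arbitrarily close to $ce_1$ and determines $R_{j_1}$. Apply Lemma~\ref{lem:rec} to this iterate at level $0$, again with $V=0$. The new bumps avoid all points evaluated in the first iteration, and the next step is arbitrarily close to $(10-c)e_1$.\qed
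\end{proof}

\begin{lemma}[Steering]\label{lem:steer}
Let $X$ and $Y$ be positions with $|X_1|,|Y_1|\le r/2$ and $\|X\|_\infty,\|Y\|_\infty\le B$. Suppose that $X$ determines $Y$. Then at most $20n^4B^2$ stages take $X$ to a position $X'$ that determines $X$ and satisfies $\|X'-Y\|_\infty\le\eta$.
\end{lemma}

\begin{proof}
We first describe one stage, for a current position $X$ with $|X_1|\le3r/4$ and $\|X\|_\infty\le3B/2$. Let a coordinate $k$, a sign, and any set $\mathcal A$ of values of $X$ be given. Choose $\gamma$ of that sign, with $\eta/4\le|\gamma|\le\eta/2$, so that no two values of $X$ differ by $\gamma e_k$. Use the stage
\[
U(x)=\psi_2(x_1)+\gamma\chi(x_1-1)\tau_{2B}(x_k)-\phi(x).
\]
Here $\phi\ge0$ is a sum of bumps on the platform at $2$, arbitrarily small in $C^2$. It is positive at $x+2e_1$ for $x\in\mathcal A$, and zero at $x+2e_1$ for the other values $x$ of $X$.

At a value $x$ of $X$, Lemma~\ref{lem:dec} gives $d^{(0)}=2e_1$ and $d^{(1)}=e_1$. The level-$0$ gain is exactly $\frac12-\phi(x+2e_1)$.

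If $x\notin\mathcal A$, this trial succeeds. Two more level-$0$ steps follow, the first arbitrarily close to $2e_1$ and the second equal to $6e_1$. The new position is arbitrarily close to $x$.

If $x\in\mathcal A$, level $0$ fails and level $1$ succeeds with gain above $0.9$. Near $x+e_1$ the function is affine with gradient $9e_1+\gamma e_k$. By Lemma~\ref{lem:dec}(b), the new position is $x+\gamma e_k$.

The points $x$ for $x\notin\mathcal A$ and $x+\gamma e_k$ for $x\in\mathcal A$ are all distinct. So, for small $\phi$, the new position determines the old one, and hence $Y$.

For each $k$ and each sign, use $\lceil9B/\eta\rceil$ such stages. In each, let $\mathcal A$ consist of the current values with $\pm(Y_k-X_k)>\eta/2$. These moves never overshoot, and they suffice to cover a distance greater than $2B$. Choose the functions $\phi$ so that the displacements they cause total less than $\eta/2$. The bounds on the current position then hold throughout, and the final error is at most $\eta$.\qed
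\end{proof}

\subsection{Lower Bound}

We next give every possible mask its own region of space. A \emph{label} is a triple $(t,K,\nu)$, where $t\in\mathcal T$, $K\ni1$ is a set of at most $n/10$ indices, and $\nu\in N^{-2}\mathbb Z\cap[-0.1,0.1]$. There are at most $n^{3n}2^nN^2\le N^{n/10}$ labels.

Let $q=\lceil N^{1/5}\rceil$, and consider the vectors with first entry $0$ and other entries in $5n^3\{0,\dots,q-1\}$. Greedy selection gives at least $q^{n-1}/(2^nq^{n/5})\ge N^{n/10}$ of them that pairwise differ in more than $n/5$ entries. Assign a different one to each label as its \emph{address} $Y$. Note that $\|Y\|_\infty\le B/2$. With $\lambda_\nu=2/(1+\nu)\in[1.8,2.3]$, define
\[
H(x)=\sum_{(t,K,\nu)}\chi\big(rn^{-6}\|(x-Y)_{K^c}\|^2\big)\,\lambda_\nu\,\tau_\rho\big(\ip t{x-Y}-\nu x_1\big).
\]
Two addresses differ by at least $5n^3$ in some entry outside both index sets. So the summands have disjoint supports, $|H|\le5\rho$, and the Hessian of $H$ is bounded by an absolute constant. Moreover, since $2-\lambda_\nu\nu=\lambda_\nu$,
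\begin{equation}\label{eq:affine}
2x_1+H(x)=\lambda_\nu\ip{e_1+t}{x-Y}
\end{equation}
whenever $\|(x-Y)_{K^c}\|\le n^3$ and $|\ip t{x-Y}-\nu x_1|\le\rho$.

The next lemma forces exactly one step at level $j+1$ and then returns control to level $0$. Put $\kappa=32\zeta=2^{-J-2}$.

\begin{lemma}\label{lem:probe}
Let $j_1\le j<J$. For each $\omega\in\Omega$, let $t$ be the partial mask for level $j$ and $Y$ the address of $(t,\{1\},0)$. Suppose that $\|X-Y+\kappa e_1\|_\infty\le\eta$. Then one stage takes $X$ to a position $X'$ that determines $X$ and $R_{j+1}$, with $|X_1'|\le r/2$ and $\|X'\|_\infty\le B$.
\end{lemma}

\begin{proof}
First consider $U=\psi_3(x_1)+\chi(x_1)H(x)$. By (\ref{eq:affine}), it equals $2\ip{e_1+t}{x-Y}$ within distance $\rho$ of $Y$. Also $\|X-Y\|\le\rho/4$.

\emph{Level $0$.} We have $\|Z^{(0)}t\|\le\zeta$. By Lemma~\ref{lem:dec}(a), at every $x$ within $\rho/2$ of $Y$ the step is $2e_1+a$. Here $\|a\|\le2.28\zeta$, and $a=a(\omega)$ does not depend on $x$. The trial point lies on the platform at $2$, so the gain is
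\begin{equation}\label{eq:gain}
\tfrac12+6x_1-2\ip t{x-Y}+8a_1,\qquad|8a_1|\le0.6\kappa .
\end{equation}
At $x=X$ this is within $\kappa$ of $\frac12-6\kappa$, and the trial fails.

\emph{Levels $1\le i\le j$.} We have $\|Z^{(i)}(e_1+t)\|\le(1+\zeta)\sqrt{m_0/m_i}$. By (\ref{eq:norm}), $\|d^{(i)}(X)\|\le2.3\cdot2^{-3i/2}<0.9$. On the slab $|x_1|\le1$ we have $\|\nabla U\|\le3$ and $U\le8r$, while $U(X)\ge-r$. The gain is therefore at most
\[
\min\{7\cdot2^{-3i/2},\,9r\}<2^{-i-1},
\]
using the first term for $i\ge8$ and the second for $i\le7$. These trials fail.

\emph{Level $j+1$.} By (\ref{eq:half}) and Lemma~\ref{lem:dec}(c), the step $d=d^{(j+1)}(X)$ satisfies $d_1\ge2^{-j}/3$ and $\|d\|\le2^{-j}\le\rho/8$. Its gain is $2d_1+2\ip td\ge0.6\cdot2^{-j}$, so the trial succeeds.

Passing from $X$ to $X+d$ raises (\ref{eq:gain}) by $6d_1-2\ip td\ge1.98\cdot2^{-j}\ge15\kappa$. So level $0$ succeeds at $X+d$. The next step is $8e_1$, and $X'=X+d+a$ satisfies the stated bounds.

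Finally, apply Lemma~\ref{lem:rec} at level $j+1$ with $V=a$. Its hypothesis holds because the values of $X_1$ lie within $\eta$ of $-\kappa$ and $h_{j+1}>2\eta$. Since $h_0<\kappa/2$, the bumps can be placed in $\{x_1<0\}$. On the other hand $X_1+d_1>\kappa$, so the bumps do not affect the later iterations. In the first iteration all acceptance and rejection inequalities were strict, and (\ref{eq:half}) leaves room in Lemma~\ref{lem:dec}(c). The analysis therefore survives sufficiently small bumps.\qed
\end{proof}

The last piece of $U$ occupies the half-space $x_1\ge-1$ in its own coordinates:
\begin{equation}\label{eq:last}
U(x)=\Psi(x_1)+\chi_N(x_1)H(x).
\end{equation}
Here $\Psi(u)=2u$ for $u\le N$ and $\Psi(u)=2N+2\tau(u-N)$ for $u\ge N$. The cutoff $\chi_N(u)$ equals $\chi(u)$ for $u\le0$, equals $1$ on $[0,N]$, and equals $\chi(u-N)$ for $u\ge N$.

For $\omega\in\Omega$, let $t$ be the full mask for level $J-1$ and put $D=\Dec_J(Z^{(J)}(e_1+t))$. By (\ref{eq:half}) and Lemma~\ref{lem:dec}(c), $D_1\ge1/3$ and $\|D\|\le1$. Let $K$ be the support of $D$, and let $\nu$ be $\ip tD/D_1$ rounded down to a multiple of $N^{-2}$. Then $(t,K,\nu)$ is a label. Its address $Y^*$ depends only on $R_{J-1}$ and $R_J$.

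\begin{lemma}\label{lem:slow}
Suppose that $\|X-Y^*\|_\infty\le\eta$. On (\ref{eq:last}), the method started at $X$ performs at least $2^JN/3$ consecutive iterations that end at level $J$, at points where $\|\nabla U\|>1$.
\end{lemma}

\begin{proof}
Let $d=2^{-J}\lambda_\nu D$, and consider $x=X+kd$ with $k\ge0$ and $x_1\le N$. Then
\[
\|(x-Y^*)_{K^c}\|\le\sqrt n\,\eta,\qquad|\ip t{x-Y^*}-\nu x_1|\le\sqrt n\,\eta+kd_1N^{-2}\le\rho/2 .
\]
By (\ref{eq:affine}), $U$ is affine within distance $\rho$ of $x$, with gradient $\lambda_\nu(e_1+t)$.

For $i<J$ we have $\|Z^{(i)}(e_1+t)\|\le\zeta$. By (\ref{eq:norm}), the step has norm at most $3\zeta2^{-i}$ and gain at most $9\zeta2^{-i}$, so the trial fails. At level $J$ the step is $d$, with $\|d\|\le2.3\cdot2^{-J}\le\rho$. Its gain is at least $1.8^2(1/3-0.01)2^{-J}>2^{-J-1}$. So the next iterate is $x+d$. This continues for at least $(N-\eta)/d_1\ge2^JN/3$ iterations.\qed
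\end{proof}

\begin{theorem}\label{thm:low}
There are absolute constants $L_0,c_1>0$ with the following property. Let $p\in[p_0,2]$, $L\ge L_0\sigma_0$ and $\sigma_0\Delta\epsilon^{-2}\ge3n^{40}$. Then there is a $C^\infty$ function $f$ satisfying A1--A3, not depending on the seed, on which Algorithm~1 has, with high probability,
\[
FE\ge c_1\,\frac{M^2}{bs_0\ln n}\,\sigma_0\Delta\epsilon^{-2}.
\]
\end{theorem}

\begin{proof}
Take $N=\sigma_0\Delta/(3\epsilon^2)$. Begin with the stage of Lemma~\ref{lem:open}. For $j=j_1,\dots,J-1$, the current position determines $R_0$ and $R_j$, hence the target $Y-\kappa e_1$ of Lemma~\ref{lem:probe}. Steer to that target by Lemma~\ref{lem:steer} and apply Lemma~\ref{lem:probe}. Each new position determines the earlier ones, so at the end the position determines $Y^*$. Steer to $Y^*$ and attach (\ref{eq:last}). This defines $U$ from the whole set $\Omega$, and $f$ by (\ref{eq:scale}).

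\emph{Assumption A1.} The profiles are fixed, and $\Psi''$, $\chi_N$, $H$ and their relevant derivatives are bounded by absolute constants. The term $\gamma\chi(x_1-1)\tau_{2B}(x_k)$ has first and second derivatives of size $\mathcal O(\eta B)=\mathcal O(n^{-3})$, and we choose all bumps at least as small. Different pieces occupy different slabs. Thus $\|\nabla^2U\|\le L_0$ for an absolute $L_0$, and $\nabla f$ is $L_0\sigma_0$-Lipschitz.

\emph{Assumption A2.} There are at most $21n^5B^2\le N/100$ stages. Hence $\sup U-U(0)\le N/5+2N+\mathcal O(1)\le3N$, which gives A2.

\emph{Assumption A3.} Away from the perturbations, $\nabla U$ is a multiple of $e_1$ and A3 is trivial. Every perturbation is supported where the profile has slope at least $2$. There,
\[
\nabla U=\lambda e_1+at+v,\qquad\lambda\ge3/2,\quad|a|\le2.3,\quad t\in\mathcal T,\quad\|v\|=\mathcal O(n^{-3}).
\]
Indeed, the cutoff of $H$ changes the first entry by at most $0.1$, and the term in $\nu$ changes it by at most $0.23$. In particular $\|\nabla U\|>1$ there. Since $p\ge1/2$, we have $\|v\|\le0.01n^{-1/p}$. So for $1\le k<n$,
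\[
|\nabla U|_{(k+1)}\le|at+v|_{(k)}\le0.04k^{-1/p}\le(k+1)^{-1/p}\|\nabla U\|.
\]

\emph{Evaluations.} Let $\omega\in\Omega$. All iterates in the stages lie on platforms, where $\|\nabla U\|>1$, that is, $\|\nabla f\|>\epsilon$. Each iteration in Lemma~\ref{lem:slow} costs at least $m_J$ evaluations. Since $2^J\ge m_J/m_0$ and $m_J>c_0M/2$,
\[
FE\ge\frac{2^Jm_JN}3\ge\frac{c_0^2M^2N}{12m_0}.
\]
It remains to use $m_0\le2bs_0\ln n$.\qed
\end{proof}

Theorems~\ref{thm:up} and~\ref{thm:low} give the following result.

\begin{corollary}\label{cor}
Fix $\theta\in(0,1/2)$, $b\ge1400$, $s_0\ge2$ and $A\ge L_0$. Let $p\in[p_0,2]$, $L=A\sigma_0$ and $\sigma_0\Delta\epsilon^{-2}\ge3n^{40}$. For large $n$, the worst case over A1--A3 of the number of evaluations that \FA\ makes with high probability is
\[
\Theta\Big(\frac{M^2}{\ln n}\,L\Delta\epsilon^{-2}\Big),
\]
with $M$ given by (\ref{eq:M}). For $p\le1$ the constants do not depend on $p$.
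\end{corollary}

\begin{remark}
The effective sparsity level $s=s(\theta,p)$ of \cite[Corollary 1]{GM} is asymptotic to $(44/\theta)^2(1-p)^{-2}$ as $p\uparrow1$. Hence $M^2/\ln n=\Theta(s^2\ln n)$ for $p_0\le p<1$. For fixed $s_0$, the factor $\log(s/s_0)$ can thus be removed from (\ref{eq:GM}), but the factor $s/s_0$ cannot. In particular, no bound $\mathcal O(s\ln(n)\epsilon^{-2})$ holds with a constant independent of $p$.
\end{remark}

\section{Two Variants of the Method}

The square in Corollary~\ref{cor} arises because using more directions also shortens the step. It disappears if the two constants are searched separately, in an order resembling hyperbolic dovetailing \cite{Kir}.

\begin{mdframed}
\noindent\textbf{Algorithm 2.} Separate searches.\\[0.1cm]
\textbf{Step 0.} Draw the seed. List all pairs $(j,l)$ of nonnegative integers in order of nondecreasing $j+l$.\\[0.1cm]
\textbf{Step 1.} With the first pair on the list, perform the trial $(j,2^l\sigma_0)$ at the current iterate.\\[0.1cm]
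\textbf{Step 2.} If it succeeds, move to the trial point. Otherwise delete the pair permanently. Return to Step 1.
\end{mdframed}

\begin{theorem}\label{thm:sep}
Let $p\in[1/2,2]$. With high probability, for all $f$ satisfying A1--A3, Algorithm~2 has
\[
FE\le CM\max\{1,L/\sigma_0\}\,(1+\sigma_0\Delta\epsilon^{-2}).
\]
The constant $C$ depends on $\theta,b,s_0$, and on $p$ only if $p>1$.
\end{theorem}

\begin{proof}
Let $j^*$ and $l^*$ be the least nonnegative integers with $m_{j^*}\ge C_1M$ and $2^{l^*}\sigma_0\ge L_*$, and put $q=j^*+l^*$. By (\ref{eq:ripprob}) and Lemmas~\ref{lem:succ} and~\ref{lem:unif}, the pair $(j^*,l^*)$ is not deleted while $\|\nabla f\|>\epsilon$. So all pairs used have $j+l\le q$.

A trial costs at most $2^{j+1}m_0$ evaluations, and a successful one lowers $f$ by at least $\epsilon^2/(2^{l+1}\sigma_0)$. The successful trials therefore cost at most $2^{q+2}m_0\sigma_0\Delta\epsilon^{-2}$ in total. The failed ones cost at most $\sum_{j+l\le q}2^{j+1}m_0\le2^{q+3}m_0$. Finally, $2^qm_0=\mathcal O(M\max\{1,L/\sigma_0\})$.\qed
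\end{proof}

For $p<2$, the growth from $\ln n$ to $M$ disappears if the directions are not reused. The benefit of fresh measurements is well known \cite{CDD,QT}. We include the statement because it differs from Theorem~\ref{thm:low} by a single line of the algorithm.

\begin{theorem}\label{thm:fresh}
Suppose that A1--A3 hold with $p\in[1/2,2)$ and $L\le A\sigma_0$. If Algorithm~1 draws a new seed at each iteration, then $\mathbb E\,FE\le C\ln(n)\,\sigma_0\Delta\epsilon^{-2}$. The constant $C$ depends on $\theta,b,s_0,A$, and on $p$ only if $p>1$.
\end{theorem}

\begin{proof}
Choose a constant level $j^*$ so large that $2^{j^*}\sigma_0\ge L_*$ and that A3 forces $\|v\|\le\theta\|\nabla f(x)\|/92$ in Lemma~\ref{lem:succ}. Call an iteration \emph{good} if $Z^{(j^*)}$ has the RIP and $\|Z^{(j^*)}v\|\le2\|v\|$. The current gradient is independent of the new seed. So, enlarging $j^*$ if needed, (\ref{eq:ripprob}) and Lemma~\ref{lem:prob}(a) make each iteration good with conditional probability at least $1-1/n$.

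Consider the iterations before an $\epsilon$-approximate stationary point is reached. A good one ends by level $j^*$ and costs $\mathcal O(\ln n)$. Any other ends by the first level with $m_j\ge n$ and costs $\mathcal O(n)$. Thus the number of iterations is bounded, and each has conditional expected cost $\mathcal O(\ln n)$. At most $2^{j^*+1}\sigma_0\Delta\epsilon^{-2}$ of them are good, so their expected number is at most twice this.\qed
\end{proof}

\section{Conclusion}

Under the conditions of Corollary~\ref{cor}, the worst-case complexity of \FA\ is $\Theta(M^2L\Delta\epsilon^{-2}/\ln n)$ for all $p_0\le p\le2$. This covers both regimes studied in \cite{GM} and the range between them. Separate searches replace $M^2/\ln n$ by $M$, and fresh directions replace it by $\ln n$ when $p<2$.

The lower bound concerns \FA\ and not all zeroth-order methods. We have not optimized $L_0$ or the exponent $40$, and we do not cover the choice $b=1$ used in the experiments of \cite{GM}. The proof of Lemma~\ref{lem:rec} uses exact arithmetic in an essential way. We do not know whether the same lower bound holds when function values are rounded.

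\begin{thebibliography}{99}
\bibitem{Ach} Achlioptas, D.: Database-friendly random projections: Johnson--Lindenstrauss with binary coins. Journal of Computer and System Sciences 66, 671--687 (2003)
\bibitem{AKL} Amir, I., Koren, T., Livni, R.: SGD generalizes better than GD (and regularization doesn't help). Conference on Learning Theory (2021)
\bibitem{ZORO} Cai, H., McKenzie, D., Yin, W., Zhang, Z.: Zeroth-order regularized optimization (ZORO): approximately sparse gradients and adaptive sampling. SIAM Journal on Optimization 32, 687--714 (2022)
\bibitem{CGT} Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM Journal on Optimization 20, 2833--2852 (2010)
\bibitem{CDD} Cohen, A., Dahmen, W., DeVore, R.: Compressed sensing and best $k$-term approximation. Journal of the American Mathematical Society 22, 211--231 (2009)
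\bibitem{CL} Cohen, E., Lyu, X., Nelson, J., Sarl\'os, T., Shechner, M., Stemmer, U.: On the robustness of CountSketch to adaptive inputs. arXiv:2202.13736 (2022)
\bibitem{CS} Cohen, E., Stemmer, U.: No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008 (2026)
\bibitem{Fou} Foucart, S.: Sparse recovery algorithms: sufficient conditions in terms of restricted isometry constants. Approximation Theory XIII: San Antonio 2010. Springer (2012)
\bibitem{G24} Grapiglia, G.N.: Worst-case evaluation complexity of a derivative-free quadratic regularization method. Optimization Letters 18, 195--213 (2024)
\bibitem{GM} Grapiglia, G.N., McKenzie, D.: Fully adaptive zeroth-order method for minimizing functions with compressible gradients. arXiv:2501.11616 (2025)
\bibitem{HW} Hardt, M., Woodruff, D.P.: How robust are linear sketches to adaptive inputs? Symposium on Theory of Computing (2013). arXiv:1211.1056
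\bibitem{Kir} Kirkpatrick, D.: Hyperbolic dovetailing. European Symposium on Algorithms (2009)
\bibitem{NT} Needell, D., Tropp, J.A.: CoSaMP: iterative signal recovery from incomplete and inaccurate samples. Applied and Computational Harmonic Analysis 26, 301--321 (2009)
\bibitem{PTJ} Peng, Y., Tang, Z., Jia, W.: Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550 (2026)
\bibitem{QT} Qiu, R., Tong, H.: Gradient compressed sensing: a query-efficient gradient estimator for high-dimensional zeroth-order optimization. International Conference on Machine Learning (2024)
\bibitem{SSK} Schliserman, M., Sherman, U., Koren, T.: The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058 (2024)
\bibitem{Ver} Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
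\bibitem{XY} Xia, Y., Yuan, X.-T.: On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652 (2026)
\end{thebibliography}
\end{document}
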